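# On the Size of the Core Sets Computed by the Todd–Yıldırım Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Todd and Yıldırım for the minimum volume enclosing ellipsoid of a finite set in $\mathbb{R}^d$ can reduce weights and drop points. At tolerance $\epsilon$ it returns a core set of $O(d/\epsilon+d\log d)$ points, although $O(d^2)$ points always suffice. We show that, for every fixed $d\ge2$ and all sufficiently small $\epsilon$, there is a set of $\Omega(d/\epsilon)$ points that the algorithm returns in its entirety. This remains true for every variant that also deletes single points whenever the objective function does not decrease. The points lie in the unit ball at mutual distance $\Omega(\epsilon^{1/\lfloor d/2\rfloor})$. We then show that reducing weights can do harm. In every fixed dimension $n\ge3$ and for all sufficiently small $\epsilon$, there is a centrally symmetric set on which, without lifting, the algorithm of Kumar and Yıldırım returns at most $2n+1$ antipodal pairs, whereas the Todd–Yıldırım algorithm reduces one weight once and returns $\Omega(n/\epsilon)$ pairs. Both results use the standard initialization, with any fixed rule for its directions, and both are optimal up to an absolute constant factor.

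**Keywords:** Löwner ellipsoid, core sets, away steps, Frank–Wolfe algorithm, lower bounds.

## 1 Introduction

Consider a finite set $\mathcal A\subset\mathbb R^d$ that is not contained in a hyperplane, and write MVEE($\mathcal A$) for the ellipsoid of least volume containing it. A subset $\mathcal X\subseteq\mathcal A$ is an $\eta$-core set if $\mathrm{Vol}\,\mathrm{MVEE}(\mathcal A)\le(1+\eta)\,\mathrm{Vol}\,\mathrm{MVEE}(\mathcal X)$. By a theorem of John [10], there is always a $0$-core set with at most $(d+1)(d+2)/2$ points.

The usual first-order algorithms maintain weights on the points and return those of positive weight. Khachiyan's algorithm [11] repeatedly increases the weight of the point farthest from the current ellipsoid. Kumar and Yıldırım [12] start it from at most $2d$ points. Their method (the KY algorithm), run with tolerance $\epsilon=(1+\eta)^{2/(d+1)}-1$, returns an $\eta$-core set of size

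$$O(d/\epsilon+d\log d).\tag{1}$$

Todd and Yıldırım [14] add steps that reduce a weight, possibly to zero, and prove the same bound for the resulting method (the TY algorithm). They expect its core sets to be smaller in practice than those of the KY algorithm, and they propose two variants that drop points more aggressively [14, Section 5]. To guarantee John's bound, however, they need a separate and expensive reduction to a basic solution. This leaves two questions. Does dropping improve on (1), at least when $\epsilon$ is so small that (1) far exceeds John's bound? And can it make the core set larger?

Steps that reduce weights go back to Wolfe [15] and Atwood [2]; see Todd [13] for the history. Ahipaşaoğlu, Sun, and Todd [1] proved local linear convergence of the TY algorithm, and Zhao [16] proved global linear convergence, both with constants that depend on the data. Bhaskara, Mahabadi, and Vakilian [5] obtain core sets of size $O(d/\epsilon)$ by local search. The familiar lower bounds on core sets, such as those of Bădoiu and Clarkson [3] and Clarkson [7], use instances in which every approximate solution has large support. By John's theorem, no such argument can give more than $O(d^2)$ here. The slow zigzag of Canon and Cullum [6] occurs in fixed dimension, but it reuses a fixed set of points. We know of no earlier lower bound beyond John's for the core sets of the KY or TY algorithm.

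We answer both questions. Let

$$\theta_d:=\frac12-\frac{\sqrt d}{d+1}\qquad(d\ge4),\tag{2}$$

and let $\theta_2,\theta_3$ be positive constants that are specified in Section 3.3. For fixed $d\ge2$ and $\epsilon\to0$, we construct a set of $(\theta_d+o(1))d/\epsilon$ points that the TY algorithm and both of its variants return in full (Theorem 4.1). They never return more than $(4+o(1))d/\epsilon$ points, so for large $d$ the worst case is determined within a factor of about eight. The points are well separated, so the effect is not caused by near duplicates.

Next, for centrally symmetric sets in any fixed dimension $n\ge3$, we show that one weight reduction can raise the size of the output from at most $2n+1$ antipodal pairs to $\Omega(n/\epsilon)$ pairs (Theorem 4.2).

Both constructions rest on one mechanism. Near the optimum, the algorithm can cycle through the vertices of a regular simplex for a long time. We show that the simplex can be made to rotate slowly, so that every iteration selects a new point while no old point becomes worth dropping. Prescribing a bad trajectory and then realizing it is a common approach to lower bounds; Halbey et al. [8] use it for the Frank–Wolfe method on a ball.

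Section 2 describes the algorithms and proves the upper bound. Section 3 constructs the rotating run, and Section 4 builds the two point sets. Section 5 discusses the scope of the results.

### 1.1 Notation

Throughout, $n:=d+1$ and $r:=\lfloor d/2\rfloor$. For a symmetric matrix $H$ we write $H[q]:=q^THq$. The $j$th unit vector is $e^j$, and $h:=e^n$. Norms are Euclidean or Frobenius. The dimension is fixed in all asymptotic statements. From Section 2 on, implied constants may depend on $d$, but not on $\epsilon$ or on an iteration index.

## 2 Preliminaries and Formulations

Given vectors $q^1,\dots,q^m$ spanning $\mathbb R^n$, the algorithms maximize

$$\Phi(p):=\log\det\Lambda(p),\qquad\Lambda(p):=\sum_ip_i\,q^i(q^i)^T,$$

over probability vectors $p$. For a general set $\mathcal A\subset\mathbb R^d$, the $q^i$ are the lifts

$$q(a):=\frac1{\sqrt n}\begin{bmatrix}\sqrt d\,a\\1\end{bmatrix},\qquad a\in\mathcal A.$$

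These differ from the lifts in [14] by an invertible linear map, which changes no iterate. The unit sphere of $\mathbb R^d$ lifts to

$$\mathcal S:=\{y\in\mathbb R^n:\|y\|=1,\ h^Ty=1/\sqrt n\}.$$

A centrally symmetric set $\{\pm q^i\}\subset\mathbb R^n$ needs no lifting [14, Section 2]. It carries one weight per antipodal pair, and we still write $d=n-1$.

The *score* of a vector at $p$ is $s(q):=q^T\Lambda(p)^{-1}q/n-1$. Let $\epsilon_+$ be the largest score of an input vector, and let $-\epsilon_-$ be the smallest score of a vector of positive weight. The *step at* $q^j$ is the exact line search

$$p\leftarrow(1-\beta)p+\beta e^j,\qquad\beta=\frac{s}{d+ns},\quad s=s(q^j).\tag{3}$$

A *plus-iteration* is a step at a vector of largest score. The KY algorithm performs plus-iterations until $\epsilon_+\le\epsilon$. The TY algorithm continues until $\max\{\epsilon_+,\epsilon_-\}\le\epsilon$. It performs a plus-iteration if $\epsilon_+\ge\epsilon_-$. Otherwise it performs a *minus-iteration*, which is a step at a vector attaining $-\epsilon_-$, shortened if necessary to keep the weight nonnegative.

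A *deletion* sets one positive weight to zero and rescales the others. We call it *permitted* if it does not decrease $\Phi$. By a *dropping algorithm* we mean the TY algorithm, with either of the two stopping tests, together with any policy for making permitted deletions at any time. This class contains the TY algorithm and both variants in [14, Section 5]. (For the second variant, we read the condition "does not increase" there as a misprint for "does not decrease.")

All of these algorithms use the initialization of [12]. For $k=1,2,\dots$ up to the dimension, it picks a direction orthogonal to the differences of the pairs already selected, and selects a maximizer and a minimizer in that direction. The selected points receive equal weights. We assume that each direction is chosen by a fixed rule from the span of the earlier differences. The initial optimality gap is bounded in terms of $d$ [12].

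We will control the initialization as follows. Let $u^1,u^2,\dots$ be an orthonormal basis, and let $L$ be invertible and upper triangular in this basis. Suppose that

$$c+Lu^k\text{ and }c-Lu^k\text{ are the unique extreme input points in the directions }u^k\text{ and }-u^k,\text{ for all }k.\tag{4}$$

The first $k$ differences then span the same space as $u^1,\dots,u^k$. Hence, after an orthogonal transformation of the input that depends on the rule, the initialization selects exactly the points $c\pm Lu^k$.

**Lemma 2.1** *Let $g(\pi):=((1-\pi)^n-1+n\pi)/(n\pi)$. A vector with weight $\pi\in(0,1)$ and score $s>-g(\pi)$ admits no permitted deletion. The function $g$ is positive and increasing, and $g(\pi)=d\pi/2+O(\pi^2)$.*

*Proof.* The deletion multiplies $\det\Lambda$ by $(1-n\pi(1+s))/(1-\pi)^n$, which is less than one exactly when $s>-g(\pi)$. The numerator of $g$ is strictly convex on $(0,1)$ and equals $nd\pi^2/2+O(\pi^3)$. This gives the other claims. $\square$

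The next bound is the argument of [11, 14] with its constant made explicit.

**Proposition 2.1** *For fixed $d$ and $\epsilon\to0$, every dropping algorithm returns at most $(4+o(1))d/\epsilon$ vectors.*

*Proof.* Only plus-iterations enlarge the support, and no operation decreases $\Phi$. A plus-iteration has $s=\epsilon_+>\epsilon$ and increases $\Phi$ by

$$\log(1+s)-d\log\Big(1+\frac{s}{d(1+s)}\Big).$$

This is at least $\log(1+s)-s/(1+s)$, and it equals $(1+O(s))ns^2/(2d)$ for small $s$. Fix a small $\delta>0$. The number of plus-iterations with $s>\delta$ is bounded in terms of $d$ and $\delta$.

Let $n\gamma$ be the optimality gap. Concavity gives $\gamma\le\epsilon_+$, so every other plus-iteration decreases $\gamma$ by at least $(1-O(\delta))\max\{\gamma,\epsilon\}^2/(2d)$. Following $1/\gamma$ while $\gamma>\epsilon$, and $\gamma$ afterwards, bounds each of these two phases by $(2+O(\delta))d/\epsilon+1$ such iterations. Since $\delta$ is arbitrary, the claim follows. $\square$

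We end this section with coordinates suited to iterates near the identity. Define

$$K(y):=\frac{nyy^T-I}{d},\qquad\mu:=1-\sum_ip_i\|q^i\|^2,\qquad n\Lambda(p)=:I-\mu H.$$

We use them only when $\mu>0$ is small and $H=O(1)$. Then $\operatorname{tr}H=n$, and

$$s(q)=\|q\|^2-1+\mu\tilde H[q],\qquad\tilde H:=H(I-\mu H)^{-1}=H+O(\mu).\tag{5}$$

For a step at a unit vector $y$ of score $s$, put $\xi:=s/(\mu(1+s))$. By (3), $\beta/(1-\beta)=\mu\xi/d$, and the new values satisfy

$$H'=H-\xi K(y),\qquad\frac1{\mu'}=\frac1\mu+\frac\xi d,\qquad\xi=H[y]+O(\mu).\tag{6}$$

The old weights are multiplied by $1-\beta=\mu'/\mu$, and $y$ receives the weight $\beta=\mu'\xi/d$. Note also that $K(h)[y]=K(y)[h]=0$ for $y\in\mathcal S$.

## 3 A Rotating Run

We first find a rotating solution of the limiting recursion $H'=H-H[y]K(y)$. We then correct it to a solution of (6) and check that the algorithms follow it.

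### 3.1 The Ideal Orbit

For a constant $\lambda\ge2$ and a large integer $M$, put

$$\psi_j:=\frac{2\pi}{n\lambda M^j},\qquad\varphi_j:=\frac{2\pi j}n+\psi_j,\qquad j=1,\dots,r.$$

Let $U$ rotate the plane of $e^{2j-1},e^{2j}$ through $\varphi_j$ for each $j\le r$, fix $h$, and negate $e^d$ if $d$ is odd. Let $v$ have the entries $(\sqrt{2/n},0)$ in each of these planes and $1/\sqrt n$ in the remaining coordinates. The points $v^t:=U^tv$, $t\in\mathbb Z$, lie in $\mathcal S$.

Extend $\psi$ to indices modulo $n$ by $\psi_{-j}=-\psi_j$, and extend $\varphi$ by the same formula as above. Then $U$ has a unitary eigenbasis, indexed modulo $n$, with eigenvalues $e^{\mathrm i\varphi_j}$. We choose it so that the vectors with indices $j$ and $-j$ are conjugate, the vector with index $0$ is $h$, and every coordinate of $v$ is $1/\sqrt n$. In this basis, define

$$G_{jj}:=1,\qquad G_{jl}:=\frac{2/d}{1-e^{\mathrm i(\varphi_j-\varphi_l)}}=\frac1d\Big(1+\mathrm i\cot\frac{\varphi_j-\varphi_l}2\Big)\quad(j\ne l).$$

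In the original coordinates, $G$ is real and symmetric. In the eigenbasis, $K(v)$ has zero diagonal and all other entries equal to $1/d$. Therefore

$$G-2K(v)=UGU^T,\qquad G[v]=2,\qquad G[h]=1,\qquad\operatorname{tr}G=n.\tag{7}$$

A bar denotes the same objects with $\psi=0$. The vectors $\bar v^0=v,\bar v^1,\dots,\bar v^d$ are orthonormal, and $h=\sum_j\bar v^j/\sqrt n$. Moreover,

$$\bar G=\sum_{j=0}^d2\Big(1-\frac jd\Big)\bar v^j(\bar v^j)^T,\tag{8}$$

because the right-hand side satisfies the first equation of (7) and has unit diagonal in the eigenbasis. In particular, $0\preceq\bar G\preceq2I$. For $y\in\mathcal S$ we have $1+y^Tv\ge2/n$, and so

$$\bar G[y]\le2-\frac2d\big(1-(y^Tv)^2\big)\le2-\frac2{nd}\|y-v\|^2.\tag{9}$$

Finally, $\|G-\bar G\|$ and $\|U-\bar U\|$ are at most $C/(\lambda M)$, where $C$ depends only on $d$.

The next lemma shows that $v$ maximizes $G[\cdot]$ over a long stretch of its orbit, although it need not do so over $\mathcal S$.

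**Lemma 3.1** *For every sufficiently large $\lambda$, there is $c_1>0$ such that, for all large $M$ and all integers $0<|t|\le M^r$,*

$$\Delta_t:=\|v^t-v\|\ge c_1/M\qquad\text{and}\qquad G[v^t]\le2-c_1\Delta_t^2.$$

*Proof.* Since $(G-\bar G)[v]=0$, inequality (9) gives

$$G[v^t]\le2-\frac2{nd}\Delta_t^2+\frac{2C}{\lambda M}\Delta_t.\tag{10}$$

Suppose first that, for some $j\le r$, the number $t/(\lambda M^j)$ is farther than $1/(2M)$ from $\mathbb Z$. Then $nt\varphi_j$ is farther than $\pi/M$ from $2\pi\mathbb Z$, so $t\varphi_j$ is farther than $\pi/(nM)$ from $2\pi\mathbb Z$. Hence $\Delta_t\ge c/M$ with $c>0$ independent of $\lambda$. For large $\lambda$, the claim follows from (10).

Suppose next that there is no such $j$. Then $|t|/\lambda\le M^j/2$ implies $|t|/\lambda\le M^{j-1}/2$. Descending from $j=r$ gives $|t|\le\lambda/2$. Now fix $\lambda$. If $n$ does not divide $t$, then $\Delta_t=\sqrt2+O(1/M)$, and (10) again suffices.

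It remains to treat the bounded nonzero multiples $t$ of $n$, for which $\Delta_t=\Theta(1/M)$. Write $\psi_{jl}:=\psi_j-\psi_l$ and $\alpha_{jl}:=\pi(j-l)/n$. Then

$$\begin{aligned}G[v^t]&=1+\frac1{nd}\sum_{j\ne l}\Big(\cos t\psi_{jl}+\sin(t\psi_{jl})\cot\big(\alpha_{jl}+\tfrac12\psi_{jl}\big)\Big)\\&=2-\frac1{2nd}\sum_{j\ne l}\psi_{jl}^2\Big(t^2+\frac t{\sin^2\alpha_{jl}}\Big)+O(M^{-3}).\end{aligned}\tag{11}$$

The linear term vanishes because $\sum_{l\ne j}\cot\alpha_{jl}=0$ for each $j$.

The quadratic forms $\sum\psi_{jl}^2/\sin^2\alpha_{jl}$ and $\sum\psi_{jl}^2$ are circulant and vanish on constant vectors. On the $k$th character, $1\le k\le d$, their ratio is

$$\frac{\sum_{j=1}^{d}\sin^2(\pi kj/n)/\sin^2(\pi j/n)}{\sum_{j=1}^{d}\sin^2(\pi kj/n)}=\frac{k(n-k)}{n/2}\le\frac n2.$$

Here the numerator is evaluated by Parseval's identity for the indicator of $k$ consecutive residues. As $|t|\ge n$, the last sum in (11) is at least $(t^2/2)\sum\psi_{jl}^2=\Omega(M^{-2})$. This proves the remaining case. $\square$

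From now on, $\lambda$ is a large constant depending only on $d$.

### 3.2 Correcting the Orbit

The error term in (6) could accumulate over a long run. We prevent this by moving each point slightly along $\mathcal S$.

**Lemma 3.2** *Let an iterate have coordinates $\mu_0$ and $H_0=G-\chi K(h)+O(\mu_0)$, where $\chi\in\{0,1\}$. If $\mu_0$ and $1/M$ are small enough, there are $y^0,y^1,\ldots\in\mathcal S$ such that the successive steps at these vectors satisfy, for all $k\ge0$,*

$$y^k=v^k+O(\mu_0),\qquad H_k=U^kGU^{-k}-\chi K(h)+O(\mu_0),\qquad\xi_k=2+O(\mu_0).$$

*Proof.* Put $\chi':=1-H_0[h]=\chi+O(\mu_0)$ and

$$Z_k:=U^{-k}H_kU^k-G+\chi'K(h).$$

Steps at points of $\mathcal S$ preserve $\operatorname{tr}H$ and $H[h]$. Thus $Z_k$ lies in the space $\mathcal Z$ of symmetric matrices with $\operatorname{tr}Z=Z[h]=0$, and $Z_0=O(\mu_0)$.

Let $\Pi$ be the orthogonal projection onto $\{v,h\}^\perp$, the tangent space of $\mathcal S$ at $v$. Given a small $Z=Z_k$, let $y$ be the point of $\mathcal S$ nearest to $v+\frac d{2n}\Pi Zv$, and set $y^k:=U^ky$. Then $y=v+\frac d{2n}\Pi Zv+O(\|Z\|^2)$. Since $\bar Gv=2v$, we have $\Pi Gv=O(1/M)$. Hence

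$$\xi_k=(G+Z)[y]+O(\mu_k)=2+Z[v]+O\big(\|Z\|^2+\|Z\|/M+\mu_k\big).$$

In particular, $\xi_k>0$, so $\mu_k$ decreases. By (6) and (7), $UZ_{k+1}U^T=Z+2K(v)-\xi_kK(y)$. Expanding this gives

$$Z_{k+1}=\Psi(Z)+O\big(\|Z\|^2+\|Z\|/M+\mu_0\big),\tag{12}$$

where $\Psi(Z):=\bar U^T\Gamma(Z)\bar U$ and

$$\Gamma(Z):=Z-Z[v]K(v)-(\Pi Zv)v^T-v(\Pi Zv)^T.$$

For $Z\in\mathcal Z$ we have $\langle Z,K(v)\rangle=(n/d)Z[v]$, and $\|K(v)\|^2=n/d$. Also, $K(v)$ is orthogonal to $uv^T+vu^T$ for every tangent vector $u$. It follows that $\Gamma$ is the orthogonal projection of $\mathcal Z$ onto $\{Z\in\mathcal Z:Z[v]=0,\ \Pi Zv=0\}$.

We claim that $\Psi^n$ is a strict contraction on $\mathcal Z$. If $\|\Psi^n(Z)\|=\|Z\|$, then none of the $n$ projections changes its argument. Thus $Z[\bar v^j]=0$ and $Z\bar v^j\in\operatorname{span}\{\bar v^j,h\}$ for $j=0,\dots,d$. In the basis $(\bar v^j)$, the matrix $Z$ therefore has zero diagonal, and the off-diagonal entries within each column are equal. By symmetry, all off-diagonal entries are equal. Now $Z[h]=0$ forces $Z=0$, which proves the claim.

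Consequently, $\Psi$ has spectral radius less than one and is a strict contraction in some norm on $\mathcal Z$. Induction on (12) in that norm gives $Z_k=O(\mu_0)$ for all $k$. The three estimates follow. $\square$

Let $s_k$ denote the score after $k$ of these steps.

**Lemma 3.3** *In the setting of Lemma 3.2, there is a constant $c_2>0$ with the following property. If $M\mu_0\le c_2$, then all distinct $j,k\in\{0,\dots,M^r\}$ satisfy $\|y^j-y^k\|\ge c_1/(2M)$ and $s_k(y^j)<s_k(y^k)$.*

*Proof.* Let $t:=j-k$, so that $\mu_0\le(c_2/c_1)\Delta_t$. The points $y:=U^{-k}y^j$ and $y':=U^{-k}y^k$ lie in $\mathcal S$, within $O(\mu_0)$ of $v^t$ and $v$ respectively. This gives the first claim for small $c_2$.

By (5) and Lemma 3.2, there is a symmetric matrix $E=O(\mu_0)$ such that $s_k(U^ku)=\mu_k(G+E)[u]$ for all $u\in\mathcal S$. We have $E[y]-E[y']=O(\mu_0\Delta_t)$. The gradient of $G[\cdot]$ along $\mathcal S$ is $O(1/M)$ at $v$, so it is $O(\Delta_t)$ within distance $O(\Delta_t)$ of $v$. Hence $G[y]-G[v^t]$ and $G[y']-G[v]$ are also $O(\mu_0\Delta_t)$. Lemma 3.1 now gives

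$$\frac{s_k(y^j)-s_k(y^k)}{\mu_k}\le-c_1\Delta_t^2+O(\mu_0\Delta_t),$$

which is negative for small $c_2$. $\square$

### 3.3 Analysis of the Run

Put $\sigma:=2\sqrt d/n<1$. For $\theta=\theta_d\le(1-\sigma)/2$, define

$$\nu:=\frac{\epsilon}{2(1-\theta)},\qquad N:=\Big\lceil\frac{2\theta d}\epsilon\Big\rceil,\qquad M:=\lceil N^{1/r}\rceil.\tag{13}$$

Then $(1+\sigma)\nu\le\epsilon\le2\nu$. If $d\ge4$, then $M\nu\to0$, and we take $\theta=(1-\sigma)/2$ as in (2). If $d\in\{2,3\}$, then $M\nu\le6\theta+o(1)$, and we also require $\theta\le c_2/7$. This choice is not circular: in both of our applications, the implied constant in the hypothesis of Lemma 3.2, and hence $c_2$, is independent of $\theta$.

Consider an iterate $p^0$ with $O(1)$ vectors of positive weight, which we call *anchors*. Assume the following as $\epsilon\to0$.

- **(a)** Its coordinates are $\mu_0=\nu+O(\epsilon^2)$ and $H_0=G-\chi K(h)+O(\epsilon)$, with $\chi\in\{0,1\}$.
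- **(b)** Each anchor $q$ has weight at least $5\nu/d$, and $\|q\|^2=1-(\tau_q+o(1))\nu$ for a constant $\tau_q$ with $|\tau_q-1|<\sigma$. If $\chi=1$, each anchor is within $o(1)$ of $\mathcal S$.
- **(c)** If $\chi=0$, the input may also contain vectors of norm $1+o(\epsilon)$ at distance $\Omega(1)$ from $\pm\mathcal S$. It contains no other vectors.

**Proposition 3.1** *Under (a)–(c), and for small $\epsilon$, there is $\ell=(\theta_d+o(1))d/\epsilon$ with the following property. If $y^0,\dots,y^{\ell-1}$ are added to the input, then every dropping algorithm started at $p^0$ performs plus-iterations at $y^0,\dots,y^{\ell-1}$ and stops. No deletion is permitted at any of these iterates, including the last.*

*Proof.* Consider the steps of Lemma 3.2 for $k\le N$. By (6),

$$\frac1{s_k(y^k)}=\frac{1+o(1)}{2\mu_k}=(1+o(1))\Big(\frac{1-\theta}\epsilon+\frac kd\Big).$$

Let $\ell$ be the first index with $s_\ell(y^\ell)\le\epsilon$. Then $\ell=(\theta+o(1))d/\epsilon<N$, and $\mu_k\ge(1/2-o(1))\epsilon$ for $k\le\ell$. For these $k$, every input vector satisfies

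$$s_k(q)=\|q\|^2-1+\mu_k\big(\bar G[U^{-k}q]+o(1)\big).\tag{14}$$

We first compare scores with $s_k(y^k)=(2+o(1))\mu_k$. Every other $y^j$ has a smaller score, by Lemma 3.3. So does every anchor, by (14), since $\bar G\preceq2I$ and $\tau_q>0$. So does every vector in (c), by (8) and (14), since it is at distance $\Omega(1)$ from $\pm v^k$. Thus $y^k$ is the unique vector attaining $\epsilon_+>\epsilon$ when $k<\ell$, and $\epsilon_+\le\epsilon$ when $k=\ell$.

Next, $\bar G\succeq0$ and (14) show that each $y^j$ has score at least $-o(\epsilon)$. Each anchor has score at least $-(\tau_q+o(1))\nu>-\epsilon$. Hence $\epsilon_-<\epsilon$ throughout. No minus-iteration occurs, and both stopping tests first hold at $k=\ell$.

Finally, we apply Lemma 2.1. At iterate $k>j$, the weight of $y^j$ is $\mu_k\xi_j/d$, where $g$ takes the value $(1+o(1))\mu_k$. The weight of an anchor is at least $(5-o(1))\mu_k/d$, where $g$ is at least $(5/4-o(1))\epsilon$. In view of the lower bounds on the scores, no deletion is permitted. $\square$

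## 4 Point Sets with Large Core Sets

It remains to reach such an iterate $p^0$ from the standard initialization. We twice use the fact that a symmetric matrix of trace zero has zero diagonal in some orthonormal basis. (Choose a unit vector on which its quadratic form vanishes, and continue in the orthogonal complement.)

### 4.1 A Set That Is Returned in Full

Identify $\mathbb R^d$ with $h^\perp$. The restriction of the form $\bar G-I$ to $h^\perp$ has trace zero, so there is an orthonormal basis $u^1,\dots,u^d$ with $\bar G[u^i]=1$ for all $i$. By (8), $\|(\bar G-I)h\|<1$. Therefore

$$\big|\bar G[q(\pm u^i)]-1\big|=\frac{2\sqrt d}n\big|(u^i)^T(\bar G-I)h\big|<\sigma.\tag{15}$$

The bound by $\sigma$ survives a small rotation of the basis. We use this freedom to keep the points $q(\pm u^i)$ at distance $\Omega(1)$ from $v^0,\dots,v^N$.

- If $d\ge3$, each $v^t$ is the lift of a point with $a_1^2+a_2^2=2/d$. After a generic small rotation, no $u^i$ satisfies this equation.
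- If $d=2$, we rotate so that no $q(\pm u^i)$ is one of the three points $\bar v^j$. The total drift $N\psi_1$ equals $2\pi/(3\lambda)$, so it suffices to take $\lambda$ large.

Let $H_0:=G-K(h)$. Since $H_0[h]=0$, we can write

$$I-\nu H_0=\begin{bmatrix}B&b\\b^T&1\end{bmatrix},\qquad B-bb^T=LL^T,$$

where $b=O(\epsilon)$, and $L=I+O(\epsilon)$ is upper triangular in the basis $(u^i)$. Define

$$\mathcal X_0:=\{b/\sqrt d\pm Lu^i:i=1,\dots,d\}.$$

Equal weights on $\mathcal X_0$ give $n\Lambda=I-\nu H_0$, so (a) holds with $\chi=1$. As $\mathcal X_0$ is an affine image of the vertex set of a cross-polytope, all its scores are zero. By (5), condition (b) then holds with $\tau_q=\bar G[q(\pm u^i)]$.

Let $\mathcal A$ consist of $\mathcal X_0$ and the points of the unit sphere whose lifts are $y^0,\dots,y^{\ell-1}$. The latter points are at distance $\Omega(1)$ from every $\pm u^i$, so (4) holds. Thus the initialization produces $p^0$, and Proposition 3.1 applies. The points of $\mathcal X_0$ lie inside the unit ball because $\tau_q>0$. Together with the separation in Lemma 3.3, this proves our first main result.

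**Theorem 4.1** *Fix $d\ge2$ and a rule for the directions in the initialization. For all sufficiently small $\epsilon>0$, there is a set $\mathcal A$ of $(\theta_d+o(1))d/\epsilon$ points in the unit ball of $\mathbb R^d$, at mutual distance $\Omega(\epsilon^{1/\lfloor d/2\rfloor})$, on which every dropping algorithm with tolerance $\epsilon$ returns all of $\mathcal A$.*

None of the added points is needed. The volume of $\mathrm{MVEE}(\mathcal X_0)$, relative to that of the unit ball, is

$$\det(I-\nu H_0)^{1/2}=1-n\nu/2+O(\epsilon^2).$$

Since $\nu/\epsilon$ is a constant less than one, this exceeds $(1+\epsilon)^{-n/2}$ for small $\epsilon$. Substituting $\epsilon=(1+\eta)^{2/n}-1$ shows that the core set bound in [14, Corollary 4.2] has the right order.

**Corollary 4.1** *Fix $d\ge2$ and a rule for the directions. For all sufficiently small $\eta>0$, there is a set in $\mathbb R^d$ on which every dropping algorithm with tolerance $(1+\eta)^{2/(d+1)}-1$ returns $(\theta_d+o(1))d(d+1)/(2\eta)$ points, although its $2d$ initial points already form an $\eta$-core set.*

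### 4.2 A Set on Which One Minus-Iteration Does the Damage

We now construct a centrally symmetric set in $\mathbb R^n$, $n\ge3$. The KY and TY algorithms will share their first iteration. After it, the KY algorithm stays on one orthogonal basis, while a minus-iteration sends the TY algorithm into the rotating run.

**Lemma 4.1** *There are an orthonormal basis $f^1,\dots,f^n$ and a number $x>4$ with the following properties, where $\bar z:=\sum_if^i/\sqrt n$.*

1. *Each $u\in\{f^1,\dots,f^n,\bar z\}$ satisfies $|\bar G[u]-1|<\sigma$ and $u\notin\pm\mathcal S$.*
2. *None of these vectors, and no point of $\mathcal S$, is an eigenvector of $\bar G-xK(f^1)$.*

*Proof.* Choose an orthonormal basis with $\bar G[f^i]=1$ for all $i$. If the $f^i$ are given independent random signs, the mean of $(\bar G[\bar z]-1)^2$ is

$$\frac{2\|\bar G-I\|^2}{n^2}\le\frac2n<\sigma^2.$$

Fix signs for which $|\bar G[\bar z]-1|<\sigma$. After a generic small rotation, property 1 holds and $f:=f^1$ has no zero coordinate in the basis $(\bar v^j)$.

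The eigenvalues of $\bar G$ are simple, so $\bar G$ and $ff^T$ have no common eigenvector. Hence any given vector is an eigenvector of $\bar G-xK(f)$ for at most one $x$. It remains to show that only finitely many points of $\mathcal S$ occur as eigenvectors when $x$ ranges over the positive numbers.

An eigenvector $y$ satisfies $(\bar G-\zeta I)y=(xn/d)(f^Ty)f$ for some real $\zeta$. Since $f$ has no zero coordinate, $f^Ty\ne0$ and $\zeta$ is not an eigenvalue of $\bar G$. Thus $y$ is parallel to $y(\zeta):=(\bar G-\zeta I)^{-1}f$. If $y\in\mathcal S$, then $\zeta$ is a zero of the rational function

$$n\big(h^Ty(\zeta)\big)^2-\|y(\zeta)\|^2.$$

As $\zeta\to\infty$, its product with $\zeta^2$ tends to $n(h^Tf)^2-1\ne0$. So it has finitely many zeros, and all but finitely many $x>4$ satisfy property 2. $\square$

For a small constant $\kappa\in(0,1/2]$, define the unit vector

$$z:=\sqrt{\frac{1+d\kappa}n}\,f^1+\sqrt{\frac{1-\kappa}n}\,\sum_{i\ge2}f^i.$$

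Then $K(z)[f^1]=K(f^1)[z]=\kappa$, and $K(z)[f^i]=-\kappa/d$ for $i\ge2$. Let $\mathcal V$ be the compact set of unit eigenvectors of $\bar G-xK(f^1)$. As $\kappa\to0$, the vector $z$ tends to $\bar z$, and $\pm\bar z\notin\mathcal S\cup\mathcal V$. We can therefore fix $\kappa$ so that

$$|\bar G[z]-x\kappa-1|<\sigma\qquad\text{and}\qquad K(z)[u]\le1-\kappa\quad\text{for all }u\in\mathcal S\cup\mathcal V.\tag{16}$$

Let $L=I+O(\epsilon)$ be upper triangular in the basis $(f^i)$, with

$$LL^T=I-\nu\Big(G-xK(f^1)+\frac x\kappa K(z)\Big).$$

The anchors are $Lf^1,\dots,Lf^n$ and $\hat z:=(1+\nu x/\kappa)^{1/2}Lz$.

Start with equal weights on the $Lf^i$, step at $\hat z$, and then step at $Lf^1$. By (3), a step at a vector $u+O(\epsilon)$, with $\|u\|=1$ and score $s=O(\epsilon)$, adds $sK(u)+O(\epsilon^2)$ to $n\Lambda$. This gives the following values, each up to $O(\epsilon)$.

| Iterate | $(I-n\Lambda)/\nu$ | $s(Lf^1)/\nu$ | $s(Lf^i)/\nu$, $i\ge2$ | $s(\hat z)/\nu$ |
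|---|---|---|---|---|
| initial | $G-xK(f^1)+(x/\kappa)K(z)$ | $0$ | $0$ | $x/\kappa$ |
| after one step | $G-xK(f^1)$ | $-x$ | $x/d$ | $0$ |
| after two steps | $G$ | $0$ | $0$ | $x\kappa$ |

Let $p^0$ be the iterate after two steps. It satisfies (a) with $\chi=0$. By (5), the constants $\tau_q$ are $\bar G[f^i]$ and $\bar G[z]-x\kappa$. The weights are $1/n+o(1)$ for the $Lf^i$ and $(1+o(1))\nu x/(\kappa d)$ for $\hat z$. Thus (b) holds.

Let $b^1,\dots,b^n$ be orthogonal eigenvectors of the matrix $\Lambda$ reached after *one* step, each of norm $1+\epsilon^2$. By the table and compactness, they are within $o(1)$ of $\mathcal V$. By Lemma 4.1, they satisfy (c). The input consists of the anchors, the $b^i$, the vectors $y^0,\dots,y^{\ell-1}$ of Proposition 3.1, and their negatives.

We now follow the algorithms on this input. By Lemma 4.1 and the definition of $z$, the vectors $y^j$, $b^j$, and $\hat z$ are at distance $\Omega(1)$ from every $\pm f^i$. So (4) holds with $c=0$, and the initialization produces the first row of the table. Since $x>4$ and $d\ge2$, the largest eigenvalue $\omega$ of $\bar G-xK(f^1)$ satisfies

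$$2<2-\frac2d+\frac xd\le\omega\le2+\frac xd<x,\tag{17}$$

where the lower bound follows from (8) by interlacing.

At the initial iterate, (16) and (17) bound the scores of the $y^j$ and $b^j$ by

$$\nu\Big(\omega+\frac x\kappa(1-\kappa)+o(1)\Big)<\frac{\nu x}\kappa.$$

Hence $\hat z$ is the unique vector attaining $\epsilon_+>\epsilon$, while $\epsilon_-=0$. Every algorithm under consideration performs a plus-iteration at $\hat z$.

After this step, $\epsilon_+=(\omega+o(1))\nu$ and $\epsilon_-=(x+o(1))\nu$. By (17), $\epsilon<\epsilon_+<\epsilon_-$. A dropping algorithm therefore performs a minus-iteration at $Lf^1$, which is not shortened because that vector has weight $1/n+o(1)$. By Lemma 2.1 and the table, no deletion is permitted at either of the first two iterates. The algorithm has now reached $p^0$, and Proposition 3.1 describes the rest of its run.

For the KY algorithm, $\Lambda$ is diagonal in the basis $(b^i)$ after the first step. Every input vector other than the $\pm b^i$ has norm at most one. So only the $\pm b^i$ can maximize $q^T\Lambda^{-1}q$, and a step at one of them keeps $\Lambda$ diagonal. By induction, the KY algorithm never selects any other vector. We have proved the following.

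**Theorem 4.2** *Fix $n\ge3$ and a rule for the directions in the initialization. For all sufficiently small $\epsilon>0$, there is a finite centrally symmetric set in $\mathbb R^n$ on which the algorithms, run without lifting, behave as follows.*

1. *The KY algorithm returns at most $2n+1$ antipodal pairs, whatever its tolerance.*
2. *Every dropping algorithm with tolerance $\epsilon$ performs exactly one minus-iteration and returns $(\theta_{n-1}+o(1))(n-1)/\epsilon$ antipodal pairs.*

Every output contains at least $n$ pairs. By Proposition 2.1, the ratio of the two output sizes can therefore never exceed $(4+o(1))/\epsilon$. Theorem 4.2 attains this ratio up to an absolute constant factor.

## 5 Final Remarks

In every fixed dimension $d\ge2$, the worst-case core set of the TY algorithm has size $\Theta(d/\epsilon)$ as $\epsilon\to0$, and no policy of permitted deletions changes this. Such deletions therefore cannot replace the reduction to a basic solution, whether that reduction is made at the end, as in [14, Section 5], or during the run, as in Beck and Shtern [4].

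Thinning the input in advance does not help either, once $d\ge6$. In Theorem 4.1, each added point $a$ lies on the unit sphere, and every other input point $a'$ satisfies $a^Ta'\le1-\|a-a'\|^2/2$. So $a$ is at distance $\Omega(\epsilon^{2/r})$ from the convex hull of the other points. For $r\ge3$ and small $\epsilon$, any subset whose convex hull is within Hausdorff distance $O(\epsilon)$ of $\operatorname{conv}(\mathcal A)$ must keep all the added points. The elimination test of Harman and Pronzato [9] also removes nothing during these runs: it requires a score below $-\Omega(\sqrt\epsilon)$, and all our scores are $O(\epsilon)$.

Our sets depend on $\epsilon$, and how small $\epsilon$ must be depends on $d$. The results are thus consistent with linear convergence on each fixed input [1, 16] and with the good behavior of dropping in practice. They do not cover methods that delete several points at once, reoptimize over the support, or use another rule to choose between plus- and minus-iterations. We have not determined the exact constant between $\theta_d$ and $4$, nor whether Theorem 4.2 also holds for lifted point sets.
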